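# Switching between stable states of competing species without tipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative additive control moves a non-linear network along a branch of stable equilibria. We ask whether such a branch joins any two stable states of a competitive Lotka–Volterra community. If the interactions are symmetrizable, or the growth rates are equal, the set of stable controlled equilibria is contractible. In these cases a universal stocking protocol, whose shape does not involve the interaction matrix, joins any two alternative stable states once its amplitude is large enough. The stability margin never falls below the smaller of its end values. For every non-constant vector of three or more growth rates, on the other hand, some competition matrix has two alternative stable states that no stable branch joins, even with harvesting. For general competitive communities, deciding whether a branch exists is PSPACE-complete. All results concern deterministic, quasi-static control.

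## I. Introduction

Communities of competing species can have many alternative stable states [1–4]. Existing methods for moving between them include perturbing the state into another basin of attraction [5,6], impulsive or feedback control [7], and changing a parameter until the current attractor is lost [8].

Forte and Vural [9] proposed a gentler scheme, in which an additive control displaces a stable equilibrium by many small steps. It requires a continuous branch of stable equilibria. They assume that one exists, and check this numerically along one ray of controls for a Lotka–Volterra system with a single attractor. Here we ask how far such branches reach: *can they carry a community from one of its stable states to another?*

In one dimension it is classical that a second parameter can lead around a cusp [10]. The closest global result known to us is due to Borum and Bretl [11], who showed that the stable shapes of an elastic rod form a path-connected set. Our use of a scaling in Sec. III follows the spirit of their argument. Hardness results are known for stability and trajectory questions [12,13] and for motion planning among prescribed obstacles [14]. We know of no earlier result on the connectivity of the stable equilibria of a controlled community, where the obstacles arise from the dynamics itself.

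We consider

$$\dot q_i=q_i\Big(\mu_i-\sum_jA_{ij}q_j\Big)+\lambda_i,\qquad q_i\ge0,\quad i=1,\dots,N. \tag{1}$$

Throughout, the community is *competitive*: $\mu_i>0$, $A_{ij}\ge0$ and $A_{ii}>0$. A positive $\lambda_i$ is stocking and a negative one is harvesting. We call $A$ *symmetrizable* if $DA$ is symmetric for some positive diagonal $D$.

Sec. II describes the set of stable equilibria. Sec. III shows that the answer is yes for symmetrizable interactions or equal growth rates, and gives the universal protocol (Theorem 1). Sec. IV shows that the condition on the growth rates is sharp (Theorem 2) and that the general question is PSPACE-complete (Theorem 3). Examples and limitations are in Sec. V, and conclusions in Sec. VI.

## II. The set of stable equilibria

Put $w=Aq-\mu$, and write $\circ$ for the entrywise product. Each state $q$ is an equilibrium for exactly one control. This control and minus the Jacobian are

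$$\Lambda(q)=q\circ w,\qquad M(q)=\operatorname{diag}(q)A+\operatorname{diag}(w). \tag{2}$$

The *margin* $g(q)$ is the least real part of an eigenvalue of $M(q)$. Define

$$\mathcal S=\{q\ge0:g(q)>0\},\qquad \mathcal S_+=\{q\in\mathcal S:\Lambda(q)\ge0\}.$$

The branches required in [9] are the paths in $\mathcal S$, and those that use stocking only are the paths in $\mathcal S_+$. The dynamics follows such a path when the control varies slowly enough [15]. A *natural state* is a point of $\mathcal S$ with $\Lambda(q)=0$, that is, a linearly stable state of the uncontrolled community.

If $q_i=0$, then $w_i$ is an eigenvalue of $M(q)$. Hence $\mathcal S_+=\mathcal S\cap\{Aq\ge\mu\}$. Since $(Aq)_i=0$ forces $q_i=0$ and $w_i<0$, the set $\mathcal S$ lies in the convex cone

$$U=\{q\ge0:(Aq)_i>0\text{ for all }i\}.$$

Because $\Lambda$ is quadratic with derivative $M$, we have

$$M(sq)=s\big[M(q)+(1-1/s)\operatorname{diag}(\mu)\big], \tag{3}$$

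$$\Lambda(sq)=s^2\Lambda(q)+s(s-1)\,\mu\circ q, \tag{4}$$

$$\Lambda(q)-\Lambda(q')=M\big(\tfrac{q+q'}2\big)(q-q'). \tag{5}$$

By Eq. (5), $\Lambda$ is injective on every convex subset of $\mathcal S$. This is the usual midpoint argument for quadratic maps.

We now show that crowded states are stable, whatever the competition matrix. The matrix $M(q)$ has the same spectrum as $A\operatorname{diag}(q)+\operatorname{diag}(w)$, by similarity for $q>0$ and by continuity otherwise. Let $x$ be an eigenvector of the latter, with eigenvalue $\zeta$ and $\max_i|x_i|=1$. Then $(\zeta+\mu_i)x_i=\sum_jA_{ij}q_j(x_i+x_j)$. Multiplying by the conjugate of $x_i$ and taking real parts gives

$$2(\operatorname{Re}\zeta+\mu_i)|x_i|^2=\sum_jA_{ij}q_j\big(|x_i+x_j|^2+|x_i|^2-|x_j|^2\big). \tag{6}$$

First set $\mu=0$ in this identity, take $q\in U$, and suppose $\operatorname{Re}\zeta\le0$. At an index with $|x_i|=1$, all terms on the right are non-negative and so must vanish. Some $j$ has $A_{ij}q_j>0$, and then $x_j=-x_i$. The same reasoning at $j$, where $A_{jj}q_j>0$, gives $x_j=-x_j$, a contradiction.

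Thus $\lim_{s\to\infty}M(sq)/s$ has its spectrum in the open right half-plane. By continuity of the spectrum,

$$g(sq)\to\infty\quad\text{as }s\to\infty,\text{ uniformly on compact subsets of }U. \tag{7}$$

This can be made explicit when $0<a\le A_{ij}\le b$ for all $i,j$. For $q\ne0$ put

$$|q|=\sum_jq_j,\qquad f_j=\frac{q_j}{|q|},\qquad h=\sum_jf_j|x_j|^2,\qquad d=\frac{\operatorname{Re}\zeta+\mu_{\max}}{|q|}.$$

At an index with $|x_i|=1$, Eq. (6) gives $2d\ge a(1-h)\ge0$. At every index it gives

$$2d|x_i|^2\ge a\sum_jf_j|x_i+x_j|^2-b(1-|x_i|^2).$$

Average with weights $f_i$ and use $\sum_{ij}f_if_j|x_i+x_j|^2\ge2h$. This yields

$$2d\ge2dh\ge2a-(2a+b)(1-h)\ge2a-2d(2a+b)/a.$$

Hence $d\ge a^2/(3a+b)$, and

$$g(q)\ge\frac{a^2}{4b}|q|-\mu_{\max}. \tag{8}$$

## III. Special cases

In this section $A$ is symmetrizable or the $\mu_i$ are equal. In both cases

$$g(sq)\ge s\,g(q)\qquad(s\ge1). \tag{9}$$

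For equal growth rates this is immediate from Eq. (3). If $DA$ is symmetric, put $H=(\operatorname{diag}(q)D^{-1})^{1/2}$. For any diagonal $\Delta$, the matrix $\operatorname{diag}(q)A+\Delta$ has the spectrum of the symmetric matrix $HDAH+\Delta$. Its least eigenvalue is non-decreasing in $\Delta$, so Eq. (9) again follows from Eq. (3).

By Eqs. (7) and (9) and a partition of unity, there is a continuous $T:U\to[1,\infty)$ with $T(q)q\in\mathcal S$. By Eq. (9), sliding along rays is a homotopy within $\mathcal S$ from the identity to $q\mapsto T(q)q$. This last map factors through the convex set $U$, so $\mathcal S$ is contractible. Replacing $U$ by $\{q\ge0:Aq\ge\mu\}$ proves the same for $\mathcal S_+$.

### A. A universal switching protocol

Let $q^0,q^1$ be natural states. Let the control run once around the triangle

$$0\ \longrightarrow\ R\,\mu\circ q^0\ \longrightarrow\ R\,\mu\circ q^1\ \longrightarrow\ 0. \tag{10}$$

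One first stocks the resident community, then gradually replaces the stock by the desired community, and finally reduces the stocking to zero.

By Eq. (4), the first side carries the branch $sq^0$, where $s\ge1$ and $s(s-1)$ runs from $0$ to $R$. By Eq. (9), its margin is at least $g(q^0)$. The third side carries $sq^1$ in the same way.

On the middle side $\lambda=R\,\mu\circ\bar q$, where $\bar q$ is a convex combination of $q^0$ and $q^1$. In particular $A\bar q\ge\mu$. We claim that, for large $R$, all non-negative equilibria of this side lie in one convex set on which $g\ge\mu_{\max}$.

Such an equilibrium satisfies

$$A_{jj}q_j^2\le q_j(Aq)_j=\mu_jq_j+R\mu_j\bar q_j .$$

For $R\ge1$ this gives $q_j\le C\sqrt R$ for all $j$. The equality then gives $q_j\ge c\sqrt R\,\bar q_j$. Here $c,C>0$ do not depend on $R$ or $\bar q$. So $q/\sqrt R$ lies in the compact convex set

$$\{x:0\le x_j\le C,\ Ax\ge c\mu\}\subset U,$$

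and Eq. (7) proves the claim.

If $0<a\le A_{ij}\le b$, we can say how large $R$ must be. A natural state satisfies $b|q^0|\ge\mu_{\max}$ and $\mu\cdot q^0=q^0\cdot Aq^0\ge a|q^0|^2$. An equilibrium of the middle side therefore obeys

$$b|q|^2\ge q\cdot Aq\ge R\,\mu\cdot\bar q\ge Ra\mu_{\max}^2/b^2 .$$

For $R\ge64(b/a)^5$ it lies in the convex set $\{q\ge0:|q|\ge8b\mu_{\max}/a^2\}$, on which $g\ge\mu_{\max}$ by Eq. (8).

Each control on the middle side has an equilibrium by Brouwer's theorem, since a large box $[0,K]^N$ is forward invariant. It is unique by the claim and Eq. (5). Uniqueness and boundedness make it continuous in the control. Uniqueness also makes it agree with the two outer branches at the corners.

Finally, $g(q^0)\le\mu_{\max}$. Indeed, the spectrum of $M(q^0)$ contains that of the matrix $(A_{ij}q_j^0)$ restricted to the species present, which is non-negative with row sums $\mu_i$. We have proved the following.

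**Theorem 1.** *Suppose that a competitive community has symmetrizable interactions or equal growth rates.*

1. *The sets $\mathcal S$ and $\mathcal S_+$ are contractible.*
2. *For any natural states $q^0,q^1$ and all large $R$, protocol (10) carries a continuous branch of equilibria from $q^0$ to $q^1$, along which $g\ge\min\{g(q^0),g(q^1)\}$.*
3. *If $0<a\le A_{ij}\le b$ for all $i,j$, every $R\ge64(b/a)^5$ suffices, independently of $N$, $\mu$ and the two states.*

## IV. General case

Without Eq. (9), the matrix $M(q)+s\operatorname{diag}(\mu)$ may become unstable for some $s>0$. This is the algebra of a Turing instability, which can occur with three species [16]. The failure of one ray does not exclude a detour, however. We now construct communities in which every detour fails.

### A. Islands of stability

Take $N=3$ and numbers

$$v_1<-2,\qquad0<v_2<1<v_3,\qquad0<\sigma<2,\qquad k=2-\sigma. \tag{11}$$

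Put $\nu_i=\prod_{j\ne i}(v_i-v_j)^{-1}$, so that $\nu_1,\nu_3>0>\nu_2$. Define

$$A^0=r\pi^{T}+\sigma v\nu^{T},\qquad r_i=v_i(v_i+k),\qquad\pi_i=\nu_i(1-1/v_i). \tag{12}$$

The vectors $r$ and $\pi$ are positive. We assume that $A^0$ is competitive, as it is for small $\sigma$. Give the community the growth vector $A^0p_\kappa$, where $p_\kappa=(1-\kappa,1,1)$ and $\kappa$ is small.

Let $c_1,c_2,c_3$ be the elementary symmetric functions of the eigenvalues of $M(q)$. Stability requires $c_2>0$ and $c_3>0$. Write $q=\mathbf 1+y$, with $\mathbf 1=(1,1,1)$. The Appendix shows that

$$\begin{aligned}c_2&=E\,\pi\cdot y+O(\|y\|^2+|\kappa|),\\ \Psi:=c_2+\frac E\sigma c_3&=-\sigma\nu_1\kappa-\mathcal Q(y)+O(\|y\|^3+|\kappa|\|y\|+\kappa^2),\end{aligned} \tag{13}$$

where $E>0$ and the quadratic form $\mathcal Q$ is positive definite on the plane $\pi\cdot y=0$.

Suppose that $c_2,c_3\ge0$. Then $0\le c_2\le\Psi$, so Eq. (13) gives $\pi\cdot y=O(\|y\|^2+|\kappa|)$. Also $\mathcal Q(y)\ge2c\|y\|^2-C\|y\|\,|\pi\cdot y|$ for some $c,C>0$. For small $y$ and $\kappa$ it follows that

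$$0\le\Psi\le-\sigma\nu_1\kappa+\tfrac12\sigma\nu_1|\kappa|-c\|y\|^2 .$$

Hence there are $\rho_0\in(0,1)$ and $C_0$ such that, for $\|y\|,|\kappa|\le\rho_0$,

$$c_2\ge0\text{ and }c_3\ge0\quad\Longrightarrow\quad\kappa\le0\text{ and }\|y\|^2\le C_0|\kappa|. \tag{14}$$

Now let $\mu$ be any non-constant positive vector, labelled so that $\mu_2<\mu_3$. Choose $\theta$ with $\theta\mu_2<3<\theta\mu_3$. Solve $v_i(v_i+k)=\theta\mu_i$, taking the negative root for $i=1$ and the positive roots for $i=2,3$. For small $\sigma>0$, conditions (11) hold and $A^0$ is positive.

Since $\sum_i\nu_i=0$, the vector $A^0\mathbf 1$ is proportional to $\mu$. Rescaling time does not change $\mathcal S$, so we may assume $A^0\mathbf 1=\mu$. The rescaling factor has a positive limit as $\sigma\to0$. In that limit $A^0$ tends to a positive matrix of rank one, which is symmetrizable.

Fix $\sigma$ and $0<\rho\le\rho_0$. By Eq. (14) with $\kappa=0$, we have $\min(c_2,c_3)<0$ on the sphere $\|q-\mathbf 1\|=\rho$. By compactness this remains true for all nearby communities, so no stable path crosses the sphere. We choose the nearby matrix

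$$A=A^0+\epsilon\Big(I-\frac{\mathbf 1\pi^T}{\pi\cdot\mathbf 1}\Big),\qquad\epsilon>0\text{ small},$$

which still satisfies $A\mathbf 1=\mu$.

The Appendix gives $\pi\cdot r=1$ and $\pi\cdot v=\nu\cdot v=0$. So $\pi^TA=\pi^T$, and on the invariant plane $\pi\cdot y=0$ the matrix $A$ is $\epsilon I$ plus a nilpotent. Thus $M(\mathbf 1)=A$ has eigenvalues $1,\epsilon,\epsilon$, and $\mathbf 1$ is a natural state inside the sphere.

The state $(0,\mu_2/A_{22},0)$ lies outside the sphere. It is natural if $A_{i2}/\mu_i>A_{22}/\mu_2$ for $i=1,3$. These inequalities hold for $A^0$, and hence for $A$, because

$$\frac{A^0_{i2}}{r_i}=\pi_2+\frac{\sigma\nu_2}{v_i+k},\qquad \nu_2<0,\qquad v_1+k<0<v_2+k<v_3+k .$$

For $N>3$, apply the construction to three species whose growth rates are not all equal, and leave the others uncoupled.

**Theorem 2.** *Let $N\ge3$ and let $\mu$ be positive and non-constant. Then some competitive matrix $A$ has two natural states in different components of $\mathcal S$. For $N=3$, the matrix can be taken positive and arbitrarily close to a symmetrizable one, with one of these components of arbitrarily small diameter. In that case the separation persists under small changes of $A$ and $\mu$.*

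Together with Theorem 1, this gives an exact criterion. For $N\ge3$, *the set $\mathcal S$ is connected for every competitive $A$ if and only if the growth rates are equal.*

### B. Deciding whether a branch exists

We use two published results.

* **Gopalan, Kolaitis, Maneva and Papadimitriou** [17, Sec. 3.3]. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether single-variable flips join them through satisfying assignments. Moreover, for even $n$ there are formulas with $n$ variables and $O(n^2)$ clauses in which two assignments are joined, but only by more than $2^{n/2}$ flips.
* **Canny** [18]. For a set defined by rational polynomial equations and inequalities of bounded degree, one can decide in polynomial space whether two given rational points lie in the same component.

Our problem belongs to PSPACE. Indeed, $g(q)>0$ exactly when $M^TP+PM=I$ has a solution $P=VDV^T$, with $V$ unit lower triangular and $D$ positive diagonal. The factors are unique, depend continuously on $q$, and are computable in polynomial time for rational $q$. Adjoining them as variables gives sets homeomorphic to $\mathcal S$ and $\mathcal S_+$ and defined in degree four.

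For hardness we assemble a community from three kinds of blocks.

**Guards.** A guard is an island that disappears when other species become too abundant. The choice $v=\frac79(-3,1,3)$, $\sigma=\frac49$ in Eq. (12) gives $84A^0=G_0$, where

$$G_\epsilon=\begin{pmatrix}9&27&\epsilon\\17&3&16\\81&27&72\end{pmatrix}. \tag{15}$$

With matrix $G_\epsilon$ and growth vector $G_\epsilon p_\kappa$, the point $p_\kappa$ is an uncontrolled equilibrium. At this point

$$c_1=84-9\kappa,\qquad c_2=-216\kappa-81\epsilon(1-\kappa),\qquad c_3=216\epsilon(1-\kappa). \tag{16}$$

Let $L$ be a linear form, with non-negative coefficients, in the abundances of other species. Given rationals $0<L_1<L_2$, set

$$\kappa=\eta\Big(L-\frac{L_1+L_2}2\Big),\qquad\eta>0 .$$

Substituting this into $G_\epsilon p_\kappa$ gives positive intrinsic growth rates, together with competitive effects of the other species on the guard.

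Choose a rational $\eta$ so small that $|\kappa|<\rho_0$ and $C_0|\kappa|<\rho_0^2$ for $0\le L\le L_2$. Let $\mathcal B$ be the closed ball of radius $\rho_0$ about $\mathbf 1$. For a sufficiently small rational $\epsilon>0$:

* (G1) If $0\le L\le L_1$, then $p_\kappa$ is a stable uncontrolled state in the interior of $\mathcal B$.
* (G2) If $0\le L\le L_2$, no point of $\partial\mathcal B$ is stable.
* (G3) If $L=L_2$, no point of $\mathcal B$ is stable.

In (G1), $\kappa$ is negative and bounded away from zero, so Eq. (16) gives the Routh–Hurwitz conditions $c_1>0$ and $c_1c_2>c_3>0$. In (G2) and (G3), Eq. (14) gives $\min(c_2,c_3)<0$ on the compact sets in question when $\epsilon=0$. This persists for small $\epsilon$.

**Switches and a gate.** The other blocks are pairs

$$\dot x=x(2-x-\alpha\bar x)+\lambda,\qquad\dot{\bar x}=\bar x(2-\bar x-10x)+\bar\lambda, \tag{17}$$

with natural states $(2,0)$ and $(0,2)$. Here

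$$\det M=4(x-1)(\bar x-1)+20x(x-1)+2\alpha\bar x(\bar x-1). \tag{18}$$

On the convex set $w\ge0$ the trace is positive, so stability there means $\det M>0$.

A *switch* has $\alpha=10$. Every stable state of a switch satisfies

$$\max(x,\bar x)>1. \tag{19}$$

Indeed, stability forces $M_{11},M_{22}>0$. If $x,\bar x\le1$, then $M_{11}\le10\bar x$ and $M_{22}\le10x$, so $\det M\le0$.

For $x\ge\frac54$, Eq. (18) gives $\det M\ge(20x-4)(x-1)-5>0$, and likewise for $\bar x\ge\frac54$. So the following polygon, whose vertices have $w\ge0$, is stable and uses stocking only:

$$(2,0)\to(\tfrac54,\tfrac1{10})\to(\tfrac54,\tfrac54)\to(\tfrac1{10},\tfrac54)\to(0,2). \tag{20}$$

The *gate* has $\alpha=500$, and we call its abundances $(z,\bar z)$. At $\bar z=\frac12$ its determinant is $2(z-1)(10z-1)-250$, which is negative for $0\le z\le4$. Every stable path between its two natural states therefore has a point with $z+\bar z>\frac92$.

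On the other hand, the polygon

$$(2,0)\to(5,0)\to(5,\tfrac54)\to(0,2) \tag{21}$$

has $w\ge0$ and $z+\bar z\le\frac{25}4$. It is stable, because on its three sides $\det M$ is at least $(z-1)(20z-4)$, $134$ and $(1000\bar z-4)(\bar z-1)-5$ respectively.

**The community.** Take a 3-CNF formula with $n$ variables and $m$ clauses, and satisfying assignments $\xi,\xi'$. Delete clauses that contain a literal and its negation. Pad short clauses by repeating a literal.

Introduce one gate, and one switch $(x_\ell,x_{\bar\ell})$ for each pair of complementary literals. Write each clause as $\ell_1\vee\ell_2\vee\ell_3$, with $\ell_1$ true under $\xi$, and add a guard with

$$L=5x_{\bar\ell_1}+2x_{\bar\ell_2}+2x_{\bar\ell_3},\qquad L_1=8.95,\quad L_2=8.99. \tag{22}$$

For each literal $\ell$ true under $\xi'$, add a guard with

$$L=9x_{\bar\ell}+4(z+\bar z),\qquad L_1=26,\quad L_2=26.5. \tag{23}$$

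There are $N=5n+3m+2$ species, and all parameters come from a fixed finite set of rationals. The guards affect no other block, so $M$ is block triangular. A state is therefore stable exactly when each block is.

In the state $q^0$, put $(x_\ell,x_{\bar\ell})=(2,0)$ for the literals true under $\xi$, put the gate at $(2,0)$, and put each guard at its $p_\kappa$. The forms (22) are at most $8$ and the forms (23) at most $26$. So $q^0$ is natural by (G1).

Obtain $q^1$ by moving the gate to $(0,2)$. No form changes, so $q^1$ is also natural. It differs from $q^0$ in two coordinates.

**From flips to a branch.** Suppose flips join $\xi$ to $\xi'$. Keep each guard at its current $p_\kappa$, and proceed as follows.

1. Move all switches simultaneously and linearly until the true literals have $(x_\ell,x_{\bar\ell})=(\frac54,\frac1{10})$.
2. Perform the flips in order, along the two middle sides of (20).
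3. Move the gate along (21).
4. Undo steps 2 and 1.

During a flip, each clause has a literal that stays true. So throughout step 2 the forms (22) are at most $7\cdot\frac54+2\cdot\frac1{10}=8.95$. The same bound holds in step 1 by linearity. The forms (23) are at most $26$ while the gate rests, and at most $0.9+25$ in step 3. By (G1), the whole path lies in $\mathcal S_+$.

**From a branch to flips.** Conversely, take any path in $\mathcal S$ from $q^0$ to $q^1$. Every form stays below its $L_2$. Otherwise, (G2) would keep its guard in $\mathcal B$ up to the first time that $L=L_2$, contradicting (G3).

Call a literal $\ell$ *certified* at a point if $x_{\bar\ell}<0.999$. By Eq. (19), this implies $x_\ell>1$. Three facts follow.

* At the start, all literals true under $\xi$ are certified.
* By (22), every clause has a certified literal at every point.
* At some point $z+\bar z>\frac92$. There, by (23), all literals true under $\xi'$ are certified.

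Cut the path up to that point into $K$ consecutive arcs of diameter at most $10^{-3}$. On one arc, a literal and its negation cannot both be certified, even at different points. So for each arc we can choose an assignment that makes all its certified literals true. The first is $\xi$ and the last is $\xi'$.

Consecutive arcs share a point, so their assignments share a true literal in every clause. Flipping the variables on which they differ, one at a time, keeps the formula satisfied. Hence at most $nK$ flips join $\xi$ to $\xi'$.

This completes the reduction. Applied to the exponential examples of [17], where $N=O(n^2)$, it also gives $K\ge2^{n/2}/n$.

**Theorem 3.** *Given a rational competitive community and two natural states, it is PSPACE-complete to decide whether a path in $\mathcal S$ joins them. The same holds for $\mathcal S_+$. Both statements remain true for states that differ in only two species.*

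*For infinitely many $N$, there are communities in which two such states are joined in $\mathcal S_+$, but every path joining them in $\mathcal S$ has length $2^{\Omega(\sqrt N)}$.*

## V. Examples and limits of application

### A. Two species

A two-species matrix is either symmetrizable or triangular. Eq. (9) also holds in the triangular case, by Eq. (3). So the conclusions of Theorem 1 hold for all competing pairs, and three is the least number of species that can disconnect $\mathcal S$.

Pairs also show that the amplitude in protocol (10) must grow with $b/a$. Take Eq. (17) with $\alpha\ge10$, so that $b/a=\alpha$. A stable branch from $(2,0)$ to $(0,2)$ passes through $\bar x=\frac12$, where Eq. (18) forces $x>\max(1,\sqrt{\alpha/40})$. At that point

$$4R\ge\lambda=x(x+\alpha/2-2).$$

So $R$ must be at least of order $(b/a)^{3/2}$. We have not determined the best exponent between $3/2$ and $5$.

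### B. Three species and many species

An explicit island is given by the matrix $G_\epsilon$ of Eq. (15) with

$$\mu=(36+10\epsilon,\ 36+17\epsilon,\ 180+81\epsilon).$$

For small $\epsilon>0$, the coexistence state $(1+\epsilon,1,1)$ is natural by Eq. (16). The state with species 2 alone is natural too. By the argument of Sec. IV A, no stable branch joins them.

For an example of Theorem 1, group an even number of species into pairs of rivals, in the manner of [3]. Take $\mu_i=1$ and $A_{ii}=2$. Take $A_{ij}=3$ for rivals and $A_{ij}=1$ otherwise. Choosing one species from each pair, each at abundance $1/(N/2+1)$, gives $2^{N/2}$ natural states. Protocol (10) joins any two of them with $R=64\cdot3^5$, for every $N$.

### C. Limitations

Protocol (10) requires that every species present in either state can be stocked. We do not claim that it minimizes a cost functional.

Theorems 2 and 3 concern paths of linearly stable equilibria. Fast protocols, feedback or noise can carry a system off an island. These theorems describe worst cases and do not say how common islands are in random communities.

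Interactions of mixed sign, such as those in the numerical example of [9], are not covered.

## VI. Conclusions

For competing species, the existence of the branch needed by iterative control depends on the structure of the community. With symmetrizable interactions or equal growth rates, tipping is never necessary: one triangular stocking protocol joins any two natural states. With three or more species, any inequality among the growth rates allows nearly symmetrizable interactions to strand a stable state. Such islands can enforce logical constraints, so that deciding whether one species can replace another without loss of stability is PSPACE-complete.

## Appendix: Derivation of Eq. (13)

Let $e_1,e_2,e_3$ be the elementary symmetric functions of $v_1,v_2,v_3$. Write $\langle f\rangle=\sum_i\nu_if_i$, with operations on vectors taken entrywise. Lagrange interpolation and the relation $v^3=e_1v^2-e_2v+e_3$ give

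$$\langle1\rangle=\langle v\rangle=0,\qquad\langle v^2\rangle=1,\qquad\langle v^3\rangle=e_1,\qquad\langle v^4\rangle=e_1^2-e_2,$$

$$\langle v^{-1}\rangle=1/e_3,\qquad\langle v^{-2}\rangle=e_2/e_3^2 .$$

In particular $\pi\cdot r=\langle(v-1)(v+k)\rangle=1$ and $\pi\cdot v=\langle v-1\rangle=0$.

Below, $\{i,j,l\}=\{1,2,3\}$ and sums run over $i$. From Eq. (12),

$$A^0_{ii}=\nu_i(v_i^2+v_i-k),\qquad\operatorname{tr}A^0=1,\qquad\det A^0=0 .$$

The principal minor of $A^0$ that omits index $i$ is

$$m_i=\sigma(r_jv_l-r_lv_j)(\pi_j\nu_l-\pi_l\nu_j)=\sigma\nu_j\nu_l(v_j-v_l)^2=-\sigma\nu_i .$$

Expanding the principal minors of $M(q)$ gives the exact formulas

$$c_2=\sum m_iq_jq_l+\sum A^0_{ii}q_i(w_j+w_l)+\sum w_jw_l,$$

$$c_3=\sum m_iw_iq_jq_l+\sum A^0_{ii}q_iw_jw_l+w_1w_2w_3 .$$

**Linear terms in $y$.** Set $\kappa=0$, $u=\pi\cdot y$ and $Y=\langle y\rangle$. Then $w=A^0y=ur+\sigma Yv$. Both $c_2$ and $c_3$ vanish at $y=0$. The moments above give

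$$\sum(1-A^0_{ii})v_i=-1,\qquad E:=\sum(1-A^0_{ii})r_i=-e_1-e_2 .$$

Here $E>0$, because $r_i>0$ and $1-A^0_{ii}=A^0_{jj}+A^0_{ll}>0$. The linear parts are

$$c_2^{(1)}=-\sum m_iy_i+\sum(1-A^0_{ii})w_i=\sigma Y+Eu-\sigma Y=Eu,$$

$$c_3^{(1)}=-\sigma\langle w\rangle=-\sigma u .$$

So $\Psi$ has no term linear in $y$.

**Linear term in $\kappa$.** At $q=p_\kappa$ we have $w=0$, so $c_3=0$ and

$$c_2=m_1+(1-\kappa)(m_2+m_3)=-\sigma\nu_1\kappa .$$

Since $\Psi$ has no term linear in $y$, its term linear in $\kappa$ is $-\sigma\nu_1\kappa$.

**Quadratic terms in $y$.** Set $\kappa=0$ again and restrict to $u=0$. Then $\langle y/v\rangle=Y$ and $w=\sigma Yv$. With $X=\langle vy\rangle$,

$$y=Xv+Y(e_3/v+e_3-e_2),$$

because both sides have the same brackets against $v^{-1}$, $1$ and $v$. It follows that

$$\langle y^2\rangle=X^2+(2e_3-e_2)Y^2,\qquad\sum y_i=e_1X+(3e_3-2e_2)Y .$$

We also have

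$$(v^2+v-k)(e_1-v)=(e_2+k)v+(e_2-e_3-ke_1)-e_3/v .$$

The three quadratic terms of $c_2$ are therefore

$$\begin{aligned}\sum m_iy_jy_l&=-\sigma\Big(\langle y^2\rangle-Y\sum y_i\Big)=-\sigma\big[X^2-e_1XY+(e_2-e_3)Y^2\big],\\ \sum A^0_{ii}y_i(w_j+w_l)&=\sigma\big[(e_2+k)XY+(e_2-2e_3-ke_1)Y^2\big],\\ \sum w_jw_l&=\sigma^2e_2Y^2 .\end{aligned}$$

The two quadratic terms of $c_3$ are

$$\sum m_iw_i(y_j+y_l)=\sigma^2XY,\qquad\sum A^0_{ii}w_jw_l=-k\sigma^2Y^2 .$$

Combining these, with $E=-e_1-e_2$ and $\sigma+k=2$, gives

$$\mathcal Q=\sigma\big[X^2-kXY+(e_3-2e_2)Y^2\big].$$

By conditions (11),

$$e_3-2e_2=|v_1|(2v_2+2v_3-v_2v_3)-2v_2v_3>4+4(1-v_2)(v_3-1)>\frac{k^2}4 .$$

So $\mathcal Q$ is positive definite on the plane $u=0$, which proves Eq. (13).
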